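# A SHORT PROOF OF CONVERGENCE FOR PERFORMATIVE MEAN FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the convergence theorem for performative mean field games (Anonymous, 2027). If such a game is $\alpha$-strongly monotone and $\varepsilon$-sensitive with $\alpha>\varepsilon$, then repeated play is well defined and approaches a stable equilibrium at the linear rate $\varepsilon/\alpha$. The known proof constructs a set-valued best-response map on a space of measures and applies an infinite-dimensional form of Kakutani's theorem. We give a proof that needs neither. It works with one scalar quantity, the amount that the population saves by a deviation. First, letting players switch to one common decision shows that this quantity detects every non-equilibrium. Second, a covering argument of Browder produces each iterate from Brouwer's theorem on a simplex. Third, the same quantity shows that the limit is stable. The hypotheses and constants are those of the original theorem, and its finite-sample version follows as well. We also show that the theorem implies Brouwer's, so its one remaining fixed-point ingredient cannot be weakened.

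## 1 INTRODUCTION

This paper concerns games in which a continuum of players, through the distribution of their decisions, changes the data on which those decisions are based. Anonymous (2027), hereafter the source paper, introduced these *performative mean field games*. In each round the population plays an equilibrium for the data generated in the previous round. The main result is that this process converges linearly when monotonicity outweighs the sensitivity of the data.

The result makes three claims: every round has an equilibrium, successive equilibria contract, and their limit is stable. The contraction is a standard short computation. The heavy machinery is spent on the first claim. Monotonicity cannot supply that claim, because it is assumed only on the closure of the equilibria that occur.

The usual existence proof gives every type of player an optimal decision simultaneously. These decisions must be chosen measurably, and they are not unique. One is thus led to a set-valued map on measures, whose values and graph must be analyzed. We avoid this by observing that a deviation only has to be *better*, and that better deviations can be written down explicitly.

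**Example.** *(Switching to a Posted Price) Merchants with costs $\theta$ and prices $x$ have joint distribution $m$, and $f(\theta,x)$ is their loss under current market conditions. Post one price $y$. The merchants who strictly prefer $y$ adopt it, and the others stay where they are. With market conditions held fixed, the average saving is*

$$\int \big(f(\theta,x)-f(\theta,y)\big)^+\,m(d\theta,dx), \tag{1}$$

*where $a^+=\max(a,0)$. The market is in equilibrium exactly when no posted price yields a positive saving.*

A fixed deviation that is profitable at $m$ stays profitable near $m$. If there were no equilibrium, finitely many deviations would therefore suffice for all $m$. This makes the problem finite-dimensional.

### 1.1 Contributions

1. **Existence without Best Responses:** Lemma 1 (Appendix B) constructs the equilibrium of each round from Eq. (1) and Brouwer's theorem. It uses no set-valued map, measurable selection, maximum theorem or infinite-dimensional fixed-point theorem.
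2. **Convergence at Full Strength:** We derive Theorems 1–3 of the source paper (Section 3) from Lemma 1 and one comparison inequality. No lemma of the source paper is used.
3. **Necessity of the Remaining Tool:** Section 4 compares the proofs and deduces Brouwer's theorem from Theorem 1.

### 1.2 Related Work

**Performative Prediction.** Perdomo et al. (2020) proved that repeated retraining contracts. Narang et al. (2023) extended this to strongly monotone games with finitely many players, and Zhong et al. (2026) measured sensitivity through loss gradients. The source paper carries their computation over to measures, using a strong form of the monotonicity of Lasry & Lions (2007). Our Lemma 2 is that same computation, with the sampling error included as in Appendix E of the source paper. We claim no novelty for it.

**Mean Field Games.** Equilibrium existence for a continuum of players goes back to Schmeidler (1973) and Mas-Colell (1984). The source paper follows the treatment of Lacker (2018). The shortest version we know that allows general types and decisions is in Blanchet & Carlier (2014, Theorem 2.2). These proofs apply the theorem of Fan (1952) and Glicksberg (1952) to a best-response map.

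**Variational Inequalities.** Describing population equilibria by variational inequalities is classical; see Sorin & Wan (2016) for finitely many decisions. Existence theory for such inequalities goes back to Hartman & Stampacchia (1966). The covering argument in Lemma 1(c) is due to Browder (1968), and we write it out in full. Replacing best responses by positive parts of gains, and thereby Kakutani's theorem by Brouwer's, is an idea of Nash (1951). Our contribution is to connect these tools to the performative theorem through the switch in Eq. (1).

## 2 PROBLEM STATEMENT

### 2.1 Performative Mean Field Game

The type space $\Theta$ and the decision space $\mathcal X$ are nonempty compact Euclidean sets with Lipschitz boundary. Put $K=\Theta\times\mathcal X\subset\mathbb R^d$ and fix a type distribution $\mu$. Let $\mathcal P_\mu$ be the convex set of probability measures on $K$ with first marginal $\mu$, under the topology of weak convergence. We write $\langle f,\nu\rangle=\int_K f\,d\nu$.

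A *game* $F$ assigns to each $m\in\mathcal P_\mu$ a loss function $F(m)$ on $K$. An *equilibrium* of $F$ is a measure $m\in\mathcal P_\mu$ with

$$F(m)(\theta,x)=\min_{y\in\mathcal X}F(m)(\theta,y)\quad\text{for $m$-almost every }(\theta,x). \tag{2}$$

Deploying $\bar m$ gives type $\theta$ the data distribution $\mathcal D_\theta(\bar m)$, and hence the expected loss

$$\mathcal L(\bar m,m)(\theta,x)=\mathbb E_{Z\sim\mathcal D_\theta(\bar m)}\,\ell(x,Z,\theta,m). \tag{3}$$

The set of equilibria of the game $\mathcal L(\bar m,\cdot)$ is denoted $MFE(\bar m)$. The loss is *jointly continuous* if Eq. (3) is continuous in $(\theta,x,m)$ for each fixed $\bar m$. This is the meaning given to the hypothesis in Appendix B of the source paper.

### 2.2 Repeated Performative Mean Field Game

**Definition 1** (Repeated Game)**.** *Starting from $m^{(0)}\in\mathcal P_\mu$, the repeated game chooses $m^{(t+1)}\in MFE(m^{(t)})$ for $t=0,1,\dots$*

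Throughout, $\mathcal M$ is any closed subset of $\mathcal P_\mu$ containing $m^{(0)}$ and every distribution reachable from it by these steps. The set $\mathcal M_{RPMFG}$ of the source paper qualifies, whether it is formed from one initial distribution or from all of them. Closedness may refer to the weak topology or to the norm of Section 3.1, and the proof covers both.

### 2.3 Performatively Stable Mean-Field Equilibrium

**Definition 2** (Stable Equilibrium)**.** *We call $m^{PS}\in\mathcal P_\mu$ performatively stable when $m^{PS}\in MFE(m^{PS})$.*

## 3 THEORETICAL GUARANTEES

### 3.1 ε-Sensitivity

Fix $s>d/2$ and let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s(K)$. Finite signed measures carry the dual norm

$$\|\nu\|_{-s}=\sup\{|\langle f,\nu\rangle|:\ \|f\|_s\le1\}. \tag{4}$$

**Definition 3** (ε-Sensitivity)**.** *Sensitivity with constant $\varepsilon\ge0$ means that, for all $m,m_1,m_2\in\mathcal M$, the losses below lie in $H^s(K)$ and*

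$$\|\mathcal L(m_1,m)-\mathcal L(m_2,m)\|_s\le\varepsilon\|m_1-m_2\|_{-s}. \tag{5}$$

### 3.2 Convergence to a Stable Equilibrium

**Definition 4** (α-Strong Monotonicity)**.** *Strong monotonicity with constant $\alpha>0$ means that, for all $\bar m,m_1,m_2\in\mathcal M$,*

$$\alpha\|m_1-m_2\|_{-s}^2\le\langle\mathcal L(\bar m,m_1)-\mathcal L(\bar m,m_2),\,m_1-m_2\rangle. \tag{6}$$

Neither inequality is assumed outside $\mathcal M$, and $\mathcal M$ need not be convex. Write $q=\varepsilon/\alpha$.

**Theorem 1.** *Assume joint continuity, $\varepsilon$-sensitivity and $\alpha$-strong monotonicity. Then each round of the repeated game has exactly one equilibrium, and for $t\ge1$,*

$$\|m^{(t+1)}-m^{(t)}\|_{-s}\le q\,\|m^{(t)}-m^{(t-1)}\|_{-s}\le q^t\,\|m^{(1)}-m^{(0)}\|_{-s}. \tag{7}$$

**Theorem 2.** *Assume in addition that $\alpha>\varepsilon$. Then $\mathcal M$ contains exactly one performatively stable equilibrium $m^{PS}$, and for $t\ge0$,*

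$$\|m^{(t+1)}-m^{PS}\|_{-s}\le q\,\|m^{(t)}-m^{PS}\|_{-s}. \tag{8}$$

Appendices C and D prove these two theorems.

### 3.3 Finite Sample Analysis

In the sampled game, $\hat m^{(0)}=m^{(0)}$, and $\hat m^{(t+1)}$ is an equilibrium of the empirical game $\widehat{\mathcal L}_t$. This game replaces the expectation in $\mathcal L(\hat m^{(t)},\cdot)$ by an average over $n$ samples. As in the source paper (Definition 1 and Appendix E), the empirical losses are jointly continuous and $\mathcal M$ also contains the sampled iterates. We do not need the empirical games to be monotone.

**Assumption 1** (Sampling Error)**.** *With probability at least $1-\delta$, the bound $\|\widehat{\mathcal L}_t(m)-\mathcal L(\hat m^{(t)},m)\|_s\le\sigma_n$ holds for all $t$ and all $m\in\mathcal M$.*

**Theorem 3.** *Under Assumption 1 and the hypotheses of Theorem 2, the sampled iterates exist, and with probability at least $1-\delta$,*

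$$\limsup_{t\to\infty}\|\hat m^{(t)}-m^{PS}\|_{-s}\le\frac{\sigma_n}{\alpha-\varepsilon}. \tag{9}$$

Appendix E proves this theorem.

## 4 COMPARISON WITH EARLIER PROOFS

### 4.1 What Is Removed

The only earlier proof of these theorems known to us is that of the source paper. Part of its length is routine detail, so we compare against a stronger baseline. The baseline adapts the existence proof of Blanchet & Carlier (2014) and follows it with the contraction proof of Narang et al. (2023).

| Step | Baseline | This paper |
|---|---|---|
| Main object | Set-valued map on measures | Real-valued gain of a deviation |
| Producing a deviation | Measurable selection of minimizers | The switch in Eq. (1) |
| Properties to check | Nonempty convex values, continuity of the minimum, closed graph | Continuity of the gain |
| Existence in each round | Fan–Glicksberg theorem | Brouwer's theorem on a simplex |
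| Contraction | Monotonicity computation | The same |
| Stability of the limit | Banach's theorem on a complete invariant set | The gain again, with no invariance needed |

Both routes use weak compactness of $\mathcal P_\mu$ and the Sobolev embedding. Our reduction to a simplex, Lemma 1(c), takes a few lines. It replaces both the Fan–Glicksberg theorem and the analysis of the best-response map.

The proof also settles two points left implicit in the source paper. Its Appendix B infers that a best-response measure exists from the existence of a minimizer for each type, which requires a selection argument. Its Appendix D takes the limit of a Cauchy sequence without checking that the limit is a probability measure. Here no selection is needed, and the limit is taken inside $\mathcal P_\mu$.

### 4.2 What Cannot Be Removed

Theorem 1 implies Brouwer's theorem. Suppose that a continuous self-map $\phi$ of a closed Euclidean ball $\mathcal X$ had no fixed point. Take $\Theta=[0,1]$ and the data-independent loss $|x-\phi(\bar x(m))|^2$, where $\bar x(m)$ is the mean decision under $m$. This loss is jointly continuous, smooth in $(\theta,x)$ and $0$-sensitive.

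At an equilibrium almost every player would choose $\phi(\bar x(m))$, giving $\bar x(m)=\phi(\bar x(m))$. So there are no equilibria, and we may take $\mathcal M=\{m^{(0)}\}$, on which Eq. (6) holds trivially. Theorem 1 now produces an equilibrium $m^{(1)}$, a contradiction.

Any proof at full strength thus yields Brouwer's theorem. In particular, the existence claim cannot be extracted from monotonicity alone.

## 5 CONCLUSION

We have proved the convergence guarantees for performative mean field games, with exact or sampled losses, without a best-response map. Switching to a common decision turns equilibrium into a family of continuous scalar inequalities. These inequalities give both the iterates and the stability of their limit.

The simplification lies in those two steps, and the contraction estimate is unchanged. Like the earlier proof, ours gives no efficient method for computing the equilibrium of a single round.

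## REFERENCES

Anonymous. Performative mean field games. Submission to the *International Conference on Learning Representations*, 2027.

Adrien Blanchet and Guillaume Carlier. Remarks on existence and uniqueness of Cournot-Nash equilibria in the non-potential case. arXiv:1405.1354, 2014.

L. E. J. Brouwer. Über Abbildung von Mannigfaltigkeiten. *Mathematische Annalen*, 71:97–115, 1911.

Felix E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177:283–301, 1968.

Alexandre Ern and Jean-Luc Guermond. *Finite Elements I*. Springer, 2021.

Ky Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, 38:121–126, 1952.

Irving L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174, 1952.

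Philip Hartman and Guido Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.

Daniel Lacker. Mean field games and interacting particle systems. Lecture notes, 2018.

Jean-Michel Lasry and Pierre-Louis Lions. Mean field games. *Japanese Journal of Mathematics*, 2(1):229–260, 2007.

Andreu Mas-Colell. On a theorem of Schmeidler. *Journal of Mathematical Economics*, 13:201–206, 1984.

Adhyyan Narang, Evan Faulkner, Dmitriy Drusvyatskiy, Maryam Fazel, and Lillian J. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. *Journal of Machine Learning Research*, 24(202):1–56, 2023.

John Nash. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

K. R. Parthasarathy. *Probability Measures on Metric Spaces*. Academic Press, 1967.

Juan Perdomo, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. Performative prediction. In *Proceedings of the 37th International Conference on Machine Learning*, pp. 7599–7609, 2020.

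David Schmeidler. Equilibrium points of nonatomic games. *Journal of Statistical Physics*, 7:295–300, 1973.

Sylvain Sorin and Cheng Wan. Finite composite games: Equilibria and dynamics. *Journal of Dynamics and Games*, 3(1):101–120, 2016.

Guangzheng Zhong, Yang Liu, and Jiming Liu. Towards performatively stable equilibria in decision-dependent games for arbitrary data distribution maps. *Machine Learning*, 115(8):197, 2026.

## A Auxiliary Theorems

**Theorem 4** (Brouwer, 1911)**.** *Every continuous map of the simplex $\Delta_k=\{p\in[0,1]^k:\sum_ip_i=1\}$ into itself has a fixed point.*

**Theorem 5** (Weak Compactness; Parthasarathy, 1967, Chapter II)**.** *The probability measures on a compact metric space form a compact metrizable space under weak convergence.*

Taking a marginal is weakly continuous, so $\mathcal P_\mu$ is closed and hence compact.

**Theorem 6** (Sobolev Embedding; Ern & Guermond, 2021)**.** *On a bounded Lipschitz domain in $\mathbb R^d$ with $s>d/2$, every $f\in H^s$ is continuous up to the boundary, and $\|f\|_\infty\le c\|f\|_s$ with $c$ independent of $f$.*

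It follows that $\|m-\nu\|_{-s}\le2c$ for all $m,\nu\in\mathcal P_\mu$. This distance vanishes only when $m=\nu$, because $H^s(K)$ contains the polynomials, which are dense in $C(K)$.

## B Lemma 1 and Proof of Lemma 1

**Lemma 1.** *Let $F$ be a game with $F(m)(\theta,x)$ continuous in $(\theta,x,m)$. For $m,\nu\in\mathcal P_\mu$ define the gain $g_\nu(m)=\langle F(m),m-\nu\rangle$. Then:*

*(a) each $g_\nu$ is continuous;*

*(b) $m$ is an equilibrium if and only if $g_\nu(m)\le0$ for all $\nu\in\mathcal P_\mu$;*

*(c) an equilibrium exists.*

*Proof.* (a) Let $m_j\to m$. Since $K\times\mathcal P_\mu$ is compact, $F(m_j)\to F(m)$ uniformly. Hence

$$|g_\nu(m_j)-g_\nu(m)|\le2\|F(m_j)-F(m)\|_\infty+|\langle F(m),m_j-m\rangle|\to0.$$

(b) Put $f=F(m)$ and fix a countable dense set $Y\subset\mathcal X$. The function $h(\theta)=\min_{y\in\mathcal X}f(\theta,y)=\inf_{y\in Y}f(\theta,y)$ is bounded and Borel. If $m$ is an equilibrium, then $\langle f,m\rangle=\int h\,d\mu\le\langle f,\nu\rangle$ for all $\nu\in\mathcal P_\mu$.

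Conversely, suppose that no gain is positive. For $y\in Y$, let $\nu$ be the image of $m$ under the Borel map that sends $(\theta,x)$ to $(\theta,y)$ when $f(\theta,y)<f(\theta,x)$ and fixes it otherwise. Types are unchanged, so $\nu\in\mathcal P_\mu$ and

$$0\ge g_\nu(m)=\int\big(f(\theta,x)-f(\theta,y)\big)^+\,m(d\theta,dx).$$

As $Y$ is countable, $m$-almost every $(\theta,x)$ satisfies $f(\theta,x)\le f(\theta,y)$ for all $y\in Y$. That is, $f(\theta,x)=h(\theta)$ almost everywhere.

(c) Suppose that there is no equilibrium. By (a) and (b), the sets $\{g_\nu>0\}$ form an open cover of $\mathcal P_\mu$. Take a finite subcover, indexed by $\nu_1,\dots,\nu_k$. For $p\in\Delta_k$ put

$$m_p=\sum_ip_i\nu_i,\qquad \Phi_i(p)=\frac{g_{\nu_i}(m_p)^+}{\sum_jg_{\nu_j}(m_p)^+}.$$

The denominator is positive by the covering property, so $\Phi$ maps $\Delta_k$ continuously into itself. Theorem 4 gives a fixed point $p$. At this point $g_{\nu_i}(m_p)>0$ whenever $p_i>0$. Therefore

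$$0<\sum_ip_i\,g_{\nu_i}(m_p)=\langle F(m_p),\,m_p-m_p\rangle=0,$$

a contradiction. ∎

## C Proof of Theorem 1

**Lemma 2.** *Under the hypotheses of Theorem 1, let $\bar m,m,\bar\nu,\nu\in\mathcal M$ with $\nu\in MFE(\bar\nu)$. Let $m$ be an equilibrium of a jointly continuous game $F$ with $\|F(m)-\mathcal L(\bar m,m)\|_s\le\sigma$. Then*

$$\|m-\nu\|_{-s}\le q\,\|\bar m-\bar\nu\|_{-s}+\sigma/\alpha. \tag{10}$$

*In particular, this holds with $\sigma=0$ when $m\in MFE(\bar m)$.*

*Proof.* Lemma 1(b), applied to each equilibrium, gives $\langle F(m),m-\nu\rangle\le0\le\langle\mathcal L(\bar\nu,\nu),m-\nu\rangle$. Using Eq. (6), then this inequality, then Eqs. (4) and (5),

$$\begin{aligned}\alpha\|m-\nu\|_{-s}^2&\le\langle\mathcal L(\bar\nu,m)-\mathcal L(\bar\nu,\nu),\,m-\nu\rangle\\&\le\langle\mathcal L(\bar\nu,m)-F(m),\,m-\nu\rangle\\&\le\big(\varepsilon\|\bar m-\bar\nu\|_{-s}+\sigma\big)\|m-\nu\|_{-s}.\end{aligned}$$

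If $m\ne\nu$, divide by $\alpha\|m-\nu\|_{-s}$. Otherwise Eq. (10) is trivial. ∎

*Proof of Theorem 1.* Each round has an equilibrium by Lemma 1(c), and all its equilibria lie in $\mathcal M$ by definition. Lemma 2 with $\bar m=\bar\nu=m^{(t)}$ shows that any two coincide. Lemma 2 with $\bar m=m^{(t)}$ and $\bar\nu=m^{(t-1)}$ gives the first inequality of Eq. (7), and induction gives the second. ∎

## D Proof of Theorem 2

By compactness, a subsequence $m^{(t_i)}$ converges weakly to some $m^*\in\mathcal P_\mu$. For $t_i\ge t$, applying Lemma 2 $t$ times gives

$$\|m^{(t_i)}-m^{(t)}\|_{-s}\le q^t\,\|m^{(t_i-t)}-m^{(0)}\|_{-s}\le2c\,q^t.$$

Test against any $f$ with $\|f\|_s\le1$ and let $i\to\infty$. This yields $\|m^*-m^{(t)}\|_{-s}\le2c\,q^t\to0$. Thus $m^*\in\mathcal M$, under either meaning of closedness.

Fix $\nu\in\mathcal P_\mu$ and let $g_\nu$ be the gain in the game $\mathcal L(m^*,\cdot)$. Since $m^{(t)}\in MFE(m^{(t-1)})$, Lemma 1(b) and Eq. (5) give

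$$g_\nu(m^{(t)})\le\big\langle\mathcal L(m^*,m^{(t)})-\mathcal L(m^{(t-1)},m^{(t)}),\,m^{(t)}-\nu\big\rangle\le2c\,\varepsilon\,\|m^*-m^{(t-1)}\|_{-s}\to0.$$

Taking $t=t_i$ and using Lemma 1(a), we get $g_\nu(m^*)\le0$. By Lemma 1(b), $m^{PS}:=m^*$ is performatively stable.

Lemma 2 with $\bar m=m^{(t)}$ and $\bar\nu=\nu=m^{PS}$ is Eq. (8). For any stable $m\in\mathcal M$, it also gives $\|m-m^{PS}\|_{-s}\le q\|m-m^{PS}\|_{-s}$, so $m=m^{PS}$. ∎

## E Proof of Theorem 3

The sampled iterates exist by Lemma 1(c). Put $e_t=\|\hat m^{(t)}-m^{PS}\|_{-s}\le 2c$. On the event of Assumption 1, apply Lemma 2 with $F=\widehat{\mathcal L}_t$, $\bar m=\hat m^{(t)}$, $m=\hat m^{(t+1)}$ and $\bar\nu=\nu=m^{PS}$. This gives $e_{t+1}\le qe_t+\sigma_n/\alpha$. Taking upper limits yields $(1-q)\limsup_te_t\le\sigma_n/\alpha$, which is Eq. (9). ∎
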